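# A THRESHOLD AT TWICE THE OPTIMAL UNCERTAINTY BOUND IN MODEL-SET IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $d$-th order FIR model and an uncertainty bound, fitted to $n$ independent input-output pairs by the minimax criterion, miss a new output with probability at most $(d+1)/(n+1)$. It is determined how far any algorithm can lower this probability when its bound may be $1+\gamma$ times the best worst-case modelling error. The inputs are independent with a fixed symmetric distribution on $[-1,1]$, and the modelling error is bounded but otherwise arbitrary. For fixed $\gamma<1$, $d\ge\log^2n$ and large $n/d$, the optimal failure probability has the exact order $d/\{n(1+\gamma^2\log(n/d))\}$. For fixed $\gamma\ge1$ and $d=n^{\kappa+o(1)}$ with $0<\kappa<1$, it is $\max\{(d/n)^{\gamma^2},1/n\}$ up to a factor $n^{o(1)}$. The gain is thus only logarithmic below twice the optimal bound, and polynomial above it.

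**Keywords:** system identification, modelling errors, scenario approach, minimax lower bounds, sample complexity

## 1. INTRODUCTION

A model set is useful when it contains the behaviour of the plant with high probability and its uncertainty bound is small. Oishi and Kimura (2002) gave two guarantees of the first kind. Consider their setting in the case where the $n$ extracted input-output pairs are exactly independent. Their Theorem 1 concerns the minimax fit of a $d$-th order FIR model. Its residual bound never exceeds the best worst-case modelling error $a_0$, and it is violated with probability at most $(d+1)/(n+1)$. Their Theorem 4 concerns a model given in advance. There the probability is only $1/(n+1)$, but nothing limits the size of the bound. It is natural to ask how much larger than $a_0$ the bound has to be before identification becomes as reliable as the analysis of a given model.

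Later work has sharpened both guarantees. The first is an instance of the scenario approach (Calafiore and Campi, 2005) and of interval predictor models (Campi *et al.*, 2009). Garatti *et al.* (2019) obtained the exact distribution of the violation probability of the minimax fit, so the analysis of that algorithm cannot be improved. The FAST algorithm of Carè *et al.* (2014) enlarges the bound on additional data and thereby separates the dimension from the confidence level. The enlargement, however, is known only a posteriori.

In another direction, Choi *et al.* (2024, 2026), following Nemirovski and Shapiro (2006), showed that scaling the constraints raises the violation probability to a power, which is quadratic in the scale for Gaussian uncertainty. They consider a fixed distribution with regular tails, which a modelling error need not have. Lower bounds for parameter estimation under uniform noise are found in Yi and Neykov (2021). To our knowledge, the best trade-off over all algorithms under an arbitrary bounded modelling error has not been determined.

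We determine it for independent pairs, for inputs that are independent with a fixed symmetric distribution, and for model orders that grow with $n$. Section 2 gives a lower bound for all algorithms. The plants used there are FIR filters followed by a quantizer that occasionally misreports. Section 3 gives two matching algorithms. Below the factor two, a regularized minimax fit is optimal up to a constant. Above it, the optimal exponent is attained through a covering property of the set of unfalsified models. The second algorithm is not claimed to be computationally efficient. Section 4 illustrates the resulting exponents.

## 2. IDENTIFICATION WITH AN ENLARGED UNCERTAINTY BOUND

### 2.1. A lower bound for all algorithms

The inputs $u_k$ are independent and have a common known distribution on $[-1,1]$, which is symmetric and has variance $\sigma^2>0$. Uniform and binary inputs are examples. The regressor $x=[u_{k-1}\ \dots\ u_{k-d}]^{\mathrm T}$ then has independent entries. A plant is represented by the conditional distribution of the output $y$ given $x$. The only requirement on it is that

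$$a_0:=\min_{h\in\mathbb R^d}\operatorname{ess\,sup}|y-x^{\mathrm T}h|$$

be finite. We write $g$ for a minimizer. The error $y-x^{\mathrm T}g$ may depend on $x$ in any way, and $a_0$ is unknown.

An algorithm, possibly randomized, receives $n$ independent copies $(y_j,x_j)$ of $(y,x)$ and returns a nominal model $\hat h$ and a bound $\hat a$. Let $\gamma\ge0$, and let $(y,x)$ be one more independent pair. We say that the algorithm *fails* if

$$|y-x^{\mathrm T}\hat h|>\hat a\qquad\text{or}\qquad\hat a>(1+\gamma)a_0 .$$

Define $R(n,d,\gamma)$ as the infimum over algorithms of the supremum over plants of the failure probability. This probability refers to both the data and the new pair.

Let $(h^*,a^*)$ minimize $a$ subject to $|y_j-x_j^{\mathrm T}h|\le a$ for all $j$, with ties broken by the least Euclidean norm of $h$. Since $a^*\le a_0$ almost surely, the leave-one-out bound (Oishi and Kimura, 2002; Calafiore and Campi, 2005) gives

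$$R(n,d,\gamma)\le\frac{d+1}{n+1}.\tag{1}$$

Throughout the paper,

$$L:=\log(n/d),$$

logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\sigma$ and on the numbers $\delta$ and $\Gamma$ in the statement concerned. The condition $n\ge Cd$ therefore means that $L$ is sufficiently large.

**Theorem 1.** *Let $0<\delta<1$ and $\Gamma\ge1$. If $0\le\gamma\le\Gamma$, $n\ge Cd$ and $d\ge CL$, then*

$$R(n,d,\gamma)\ge c\,\min\Big\{\frac{d}{n(1+\gamma^2L)},\ \Big(\frac dn\Big)^{(1+\delta)\gamma^2}\Big\}.\tag{2}$$

*Moreover, $R(n,d,\gamma)\ge1/(16n)$ for all $n$, $d$ and $\gamma$.*

The two terms of (2) exchange their roles near $\gamma=1$, for the following informal reason. Suppose that $|x^{\mathrm T}g|\le1$ except with probability less than $d/n$. An error of size one can then cancel almost every output, so that the data say little about $g$. On rare occasions the error has the opposite sign and produces an output close to two. To exceed two, the plant has to wait for a still rarer regressor.

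### 2.2. Proof of Theorem 1

We use Bernstein's inequality in the form

$$P(|x^{\mathrm T}h|\ge t)\le2\exp\Big(-\frac{t^2}{2\sigma^2\|h\|^2+t\|h\|_\infty}\Big),\qquad t>0.\tag{3}$$

For $w\in[-1/2,1/2]^d$, let $Q_w$ be the distribution with density $D_w(x)=\prod_i(1+w_ix_i)$ with respect to that of $x$. In this subsection $x_i$ denotes an entry of $x$. Under $Q_w$ the entries are independent, and by symmetry $x_i$ has mean $\sigma^2w_i$ and second moment $\sigma^2$. Put $c_0:=\sigma^2/24$. Part (b) of the next lemma is a version of an estimate of Montgomery-Smith (1990).

**Lemma 1.** *(a) For every $h$, each of the events $x^{\mathrm T}h\ge\sigma^2w^{\mathrm T}h$ and $x^{\mathrm T}h\le\sigma^2w^{\mathrm T}h$ has $Q_w$-probability at least $c_0$.*

*(b) Let $L\ge C$ and $b\ge0$. If $P(|x^{\mathrm T}h|>b)\le e^{-L/2}$, then $h=h'+h''$ for some $h',h''$ with $\|h'\|_1+\sqrt L\|h''\|\le2b/\sigma^2$.*

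**Proof.** (a) Let $h\ne0$, and let $W=x^{\mathrm T}h-\sigma^2w^{\mathrm T}h$ have variance $V$ under $Q_w$. Each centred entry is bounded by $3/2$ and has variance at least $3\sigma^2/4$. Hence $EW^4\le(3+3/\sigma^2)V^2\le6V^2/\sigma^2$. Hölder's inequality gives $(E|W|)^2\ge V^3/EW^4\ge\sigma^2V/6$. On the other hand,

$$(E|W|/2)^2=(E\max\{W,0\})^2\le V\,Q_w(W>0).$$

The same argument applies to $-W$.

(b) Let $S$ be the minimum of $\|h'\|_1+\sqrt L\|h''\|$ over all decompositions. By duality, there is $w$ with $\|w\|_\infty\le1/2$, $\|w\|\le\sqrt L/2$ and $w^{\mathrm T}h=S/2$. We have $ED_w^2=\prod_i(1+\sigma^2w_i^2)\le e^{L/4}$. Part (a) and the Cauchy–Schwarz inequality give

$$P(x^{\mathrm T}h\ge\sigma^2S/2)\ge c_0^2e^{-L/4}>e^{-L/2}.$$

Therefore $\sigma^2S/2\le b$. □

*The parameters.* Choose $0<\varepsilon\le1/(4\Gamma)$ such that $1+4\varepsilon\le(1+\delta)(1-\varepsilon)^2(1-2\varepsilon)^2$. Define the constants

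$$A=\frac{2(1+\Gamma)}{\sigma^2},\qquad\eta=\frac{\varepsilon}{4A},\qquad c_1=\frac{\eta^2}{32},\qquad\xi_0=\frac1\varepsilon\sqrt{\frac{10}{c_0}}.$$

From now on, $L$ and $d/L$ are large in terms of these constants. Put

$$\rho=\frac{1-\varepsilon}{\sqrt{2L}},\qquad\xi=\max\Big\{\xi_0,\frac{\gamma}{(1-2\varepsilon)\rho}\Big\},$$

$$\Lambda=\frac{(1+4\varepsilon)\xi^2}2,\qquad p=\min\Big\{\frac{c_1d}{n\Lambda},\,e^{-\Lambda}\Big\}.$$

Then $\rho>1/(2\sqrt L)$, $\rho\xi\le2\Gamma$ and $1\le\Lambda\le\xi_0^2+(1+\delta)\gamma^2L$. To obtain (2), it is thus enough to show $R\ge c_0p/4$.

*The plants.* For $s\in\{-1,1\}^d$ put

$$g_s=\frac{\rho s}{\sigma\sqrt d},\qquad w_s=\frac{\xi s}{\sigma\sqrt d},$$

and write $Q_s$ and $D_s$ for $Q_{w_s}$ and $D_{w_s}$. Since $d/L$ is large, $\|w_s\|_\infty\le\varepsilon$ and $\|g_s\|_\infty\le2\varepsilon\rho^2$.

Under $Q_s$, the variable $x^{\mathrm T}g_s$ has mean $\rho\xi$ and variance at most $\rho^2$. For $|z|\le\varepsilon$ we have $(1+z)\log(1+z)\le z+(1+2\varepsilon)z^2/2$ and $|\log(1+z)|\le2|z|$. Hence $\log D_s$ has mean at most $(1+2\varepsilon)\xi^2/2$ and variance at most $4\xi^2$ under $Q_s$. By Chebyshev's inequality, the set

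$$E_s=\{x:\ |x^{\mathrm T}g_s-\rho\xi|\le\varepsilon\rho\xi,\ \ \log D_s(x)\le\Lambda\}$$

satisfies

$$Q_s(E_s)\ge1-\frac5{\varepsilon^2\xi^2}\ge1-\frac{c_0}2.\tag{4}$$

Given $x$, let $B$ be a Bernoulli variable with mean $\pi_s(x)=pD_s(x)\mathbf 1_{E_s}(x)$, which is at most one. Let $Z$ be the integer nearest to $x^{\mathrm T}g_s/2$, with a fixed rule for ties. The plant indexed by $s$ is

$$y=\begin{cases}2Z,&B=0,\\ 1+(1-\varepsilon)\rho\xi,&B=1.\end{cases}\tag{5}$$

When $B=0$, we have $|y-x^{\mathrm T}g_s|\le1$. When $B=1$, we have $y-x^{\mathrm T}g_s\in[1-2\varepsilon\rho\xi,1]\subset[-1,1]$. Thus $a_0\le1$, and an algorithm fails whenever $|y-x^{\mathrm T}\hat h|>1+\gamma$.

Let $s$ be uniformly distributed, and let $I$ denote mutual information.

**Lemma 2.** *For every algorithm, $I(s;\hat h)\le4c_1d$.*

**Proof.** The pairs are independent given $s$, the regressors are independent of $s$, and $y$ is a function of $(B,Z)$. Therefore

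$$I(s;\hat h)\le nI(s;y\mid x)\le n\{I(s;B\mid x)+H(Z)\},$$

where $H$ is entropy. Comparison with the Bernoulli distribution of mean $p\le1/2$ gives

$$I(s;B\mid x)\le E\Big[\pi_s\log\frac{\pi_s}p\Big]+\log\frac1{1-p}\le p\Lambda+2p\le\frac{3c_1d}n.$$

For an integer $k\ge1$, the event $|Z|\ge k$ implies $|x^{\mathrm T}g_s|\ge k$. By (3),

$$P(|Z|\ge k)\le2\exp\Big(-\frac k{2\rho^2(1+\varepsilon)}\Big)\le2e^{-k(1+\varepsilon)L}.$$

The function $t\log(1/t)$ is increasing on $[0,1/e]$ and is at most $1-t$. It follows that $H(Z)\le CLe^{-(1+\varepsilon)L}$, which is at most $c_1e^{-L}=c_1d/n$ for large $L$. □

We can now prove (2). If $\hat h$ has a decomposition $\hat h'+\hat h''$ with $\|\hat h'\|_1+\sqrt L\|\hat h''\|\le A$, fix one as a function of $\hat h$. Otherwise put $\hat h''=0$. Consider the event

$$s^{\mathrm T}\hat h''>\eta\sqrt d\,\|\hat h''\|.\tag{6}$$

If $s$ and $\hat h$ were independent, its probability would be at most $e^{-\eta^2d/2}$ by Hoeffding's inequality. By the data-processing inequality and Lemma 2, its actual probability is at most $(4c_1d+\log2)/(\eta^2d/2)\le1/2$.

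Fix $s$ and $\hat h$ for which (6) does not hold, and let $U$ be the probability that a new pair satisfies $|y-x^{\mathrm T}\hat h|>1+\gamma$. We show $U\ge c_0p/2$, and may suppose $U\le p$. Then

$$P(|x^{\mathrm T}\hat h|>1+\Gamma)\le U+P(y\ne0)\le2p+2e^{-L}\le e^{-L/2}.$$

By Lemma 1(b), the decomposition above exists. For $d\ge L/\eta^2$ we obtain

$$\sigma^2w_s^{\mathrm T}\hat h=\frac{\sigma\xi}{\sqrt d}\,s^{\mathrm T}\hat h\le\xi A\Big(\frac1{\sqrt d}+\frac\eta{\sqrt L}\Big)\le\frac{\varepsilon\xi}{2\sqrt L}<\varepsilon\rho\xi .$$

By Lemma 1(a) and (4), the set $F=\{x\in E_s:x^{\mathrm T}\hat h<\varepsilon\rho\xi\}$ has $Q_s(F)\ge c_0/2$. If $x\in F$ and $B=1$, then

$$y-x^{\mathrm T}\hat h>1+(1-2\varepsilon)\rho\xi\ge1+\gamma .$$

This event has probability $pQ_s(F)\ge c_0p/2$. Averaging over $s$ and $\hat h$ gives $R\ge c_0p/4$.

For the last assertion of the theorem, first take the plant $y\equiv0$. If $P(\hat a>0)\ge1/2$ for this plant, there is nothing more to prove. Otherwise let $y$ be independent of $x$, equal to $1$ and to $-1$ with probability $1/(4n)$ each, and zero otherwise. With probability at least $1/4$, all observed outputs vanish and $\hat a\le0$. At least one of the values $\pm1$ is then missed. □

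## 3. DISCUSSION

We show that Theorem 1 is sharp on both sides of $\gamma=1$, and then examine the assumptions.

Both algorithms below split the data. In this section, $m=\lfloor n/2\rfloor$, $n'=n-m$, and $(h^*,a^*)$ is the minimax fit to the first $m$ pairs only.

We use the relative deviation inequality of Vapnik and Chervonenkis (Vapnik, 1998; Anthony and Shawe-Taylor, 1993). Let a class of sets have growth function $\mathcal S$, and let $P_l$ be the empirical distribution of $l$ independent samples from $P$. With probability at least $1-1/n$, every set $F$ in the class satisfies

$$P(F)\le2P_l(F)+\frac{4\log(4n\,\mathcal S(2l))}l.\tag{7}$$

The complements of slabs in $\mathbb R^{d+1}$ are unions of two half-spaces, so they have $\log\mathcal S(2m)\le CdL$ when $n\ge Cd$. Hence the first $m$ pairs have the following property with probability at least $1-1/n$.

**(G)** For every linear function $f$ on $\mathbb R^{d+1}$ and every $b$ with $\max_{j\le m}|f(y_j,x_j)|\le b$, we have $P(|f(y,x)|>b)\le v:=CLe^{-L}$.

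For large $L$ we have $v\le e^{-L/2}$. Since $|x_j^{\mathrm T}(g-h^*)|\le2a_0$ for $j\le m$, property (G) and Lemma 1(b) give

$$g-h^*=g'+g'',\qquad\|g'\|_1+\sqrt L\|g''\|\le4a_0/\sigma^2.\tag{8}$$

### 3.1. Sharpness below the factor two

Let $0<\gamma\le1$, $q=2+\log d$, $q'=q/(q-1)$ and $\zeta=\gamma\sigma^4/32$. Over $z=(a,h',h'')$, minimize the convex function

$$\Phi(z)=a^2+\zeta\big(\|h'\|_{q'}^2+L\|h''\|^2\big)$$

subject to

$$f_j(z):=|y_j-x_j^{\mathrm T}(h^*+h'+h'')|-a\le0,\qquad m<j\le n.$$

Return $\hat h=h^*+h'+h''$ and $\hat a=(1+\gamma/2)\sqrt{\Phi(z)}$ at the minimizer.

**Theorem 2.** *If $0<\gamma\le1$ and $n\ge Cd$, then for every plant this algorithm fails with probability at most*

$$\frac C{\gamma^2n}\Big(\frac dL+\log(2d)\Big).$$

**Proof.** Under (G), the point $(a_0,g',g'')$ given by (8) is feasible and has $\Phi\le(1+\gamma/2)a_0^2$. Hence $\hat a\le(1+\gamma/2)(1+\gamma/4)a_0\le(1+\gamma)a_0$.

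To bound the probability of missing the new output, we adapt the leave-one-out argument for support vector machines (Vapnik, 1998). Define a norm by

$$\|z\|_\circ^2=a^2+\zeta\big(\|h'\|_{q'}^2/q+L\|h''\|^2\big).$$

The function $\|\cdot\|_{q'}^2$ exceeds its tangent by at least $q'-1\ge1/q$ times the squared $q'$-norm of the increment (Ball *et al.*, 1994). Thus $\Phi$ exceeds its tangent by at least $\|\Delta\|_\circ^2$ for an increment $\Delta$. Since $\|x_j\|_q\le e$ and $\|x_j\|\le\sqrt d$, each $f_j$ is $X$-Lipschitz in this norm, where

$$X^2=1+(e^2q+d/L)/\zeta .$$

Condition on the first $m$ pairs and add the new pair to the remaining $n'$. Let $z$ be the minimizer under all $n'+1$ constraints, and $z^j$ the minimizer without the $j$-th. Slater's condition holds, so there are multipliers $\lambda_j\ge0$ such that $z$ minimizes $\Phi+\sum_j\lambda_jf_j$ and $\lambda_jf_j(z)=0$. Differentiation in $a$ gives

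$$\sum_j\lambda_j=2a\le2\sqrt{\Phi(z)}.\tag{9}$$

Suppose that the model set obtained from $z^j$ misses the $j$-th pair. Then $f:=f_j(z^j)>(\gamma/2)\sqrt{\Phi(z^j)}$. Strong convexity of the Lagrangian yields

$$\Phi(z^j)+\lambda_jf\ge\Phi(z)+\|z^j-z\|_\circ^2\ge\Phi(z)+f^2/X^2 .$$

Since $\Phi(z^j)\le\Phi(z)$, this implies $f\le\lambda_jX^2$. It also implies $\Phi(z)\le\Phi(z^j)+\lambda_j^2X^2/4$. Consequently

$$\Phi(z)<\frac{4\lambda_j^2X^4}{\gamma^2}+\frac{\lambda_j^2X^2}4\le\Big(\frac{3\lambda_jX^2}\gamma\Big)^2 .$$

By (9), at most $6X^2/\gamma$ indices have this property. Exchangeability bounds the probability of a miss by $6X^2/\{\gamma(n'+1)\}$. Adding $1/n$ for the failure of (G) proves the theorem. □

### 3.2. Sharpness above the factor two

**Theorem 3.** *Let $0<\delta<1$ and $\Gamma\ge1$. If $0<\gamma\le\Gamma$ and $n\ge Cd$, then*

$$R(n,d,\gamma)\le C\Big(\frac dn\Big)^{(1-\delta)\gamma^2}+\frac{C\log^2n}n .$$

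The constant in the exponent is the main difficulty. Informally, call $a_0/(\sigma\sqrt{2L})$ one unit of parameter error. Apart from a few coordinates, two unfalsified models differ by at most two units. This suggests only the exponent $\gamma^2/4$, which improves on (1) only beyond the factor three. We show that all unfalsified models lie within about *one* unit of a small family of low-dimensional affine subspaces. The second half of the data then selects a model from this family.

The first step is a Sudakov minoration with an asymptotically sharp constant. Versions with unspecified constants are classical (Ledoux and Talagrand, 1991, Chapter 4). The proof combines the interpolation of Chatterjee (2005) with the zero-bias identity of Goldstein and Reinert (1997). Let $\mu_J$ be the expected maximum of $J$ independent standard Gaussian variables, so that $\mu_J/\sqrt{2\log J}\to1$.

**Lemma 3.** *Let $t_1,\dots,t_J\in[-b,b]^d$ have pairwise distances at least $\Delta$. Then, for every $\beta>0$,*

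$$E\max_ix^{\mathrm T}t_i\ge\sigma e^{-2\beta b}\frac\Delta{\sqrt2}\,\mu_J-\frac{\log J}\beta .$$

**Proof.** The function $F(z)=\beta^{-1}\log\sum_i\exp(\beta z^{\mathrm T}t_i)$ lies between $\max_iz^{\mathrm T}t_i$ and that maximum plus $(\log J)/\beta$. Its second derivative in the $l$-th coordinate is

$$\partial_l^2F(z)=\beta\min_{\alpha\in\mathbb R}\sum_ip_i(z)(t_{il}-\alpha)^2,$$

where $p_i(z)$ are probabilities proportional to $\exp(\beta z^{\mathrm T}t_i)$. If $z_l$ changes by at most two, every $p_i$ is multiplied by at least $e^{-4\beta b}$. The same is therefore true of $\partial_l^2F$.

Let $G$ be a centred Gaussian vector, independent of $x$, with covariance $\sigma^2e^{-4\beta b}$ times the identity. Put $z_\theta=\sqrt\theta\,x+\sqrt{1-\theta}\,G$. An input $u$ satisfies $E[uf(u)]=\sigma^2Ef'(\tilde u)$ for smooth $f$, where $\tilde u$ has density $\sigma^{-2}E[u\mathbf 1\{u>t\}]$ on $[-1,1]$. Let $z_\theta^{(l)}$ be $z_\theta$ with the $l$-th entry of $x$ replaced by an independent $\tilde u$. This identity and Gaussian integration by parts give

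$$\frac{\mathrm d}{\mathrm d\theta}EF(z_\theta)=\frac{\sigma^2}2\sum_lE\big[\partial_l^2F(z_\theta^{(l)})-e^{-4\beta b}\partial_l^2F(z_\theta)\big]\ge0$$

for $0<\theta<1$. Hence $EF(x)\ge EF(G)\ge E\max_iG^{\mathrm T}t_i$.

By the Sudakov–Fernique inequality, increasing the increment variances of a centred Gaussian family cannot decrease its expected maximum. Comparison with independent variables of variance $\sigma^2e^{-4\beta b}\Delta^2/2$ completes the proof. □

Choose $0<\varepsilon\le1/100$ with $(1+8\varepsilon)^2+\varepsilon^2\Gamma\le1/(1-\delta)$. Choose a positive integer $k$ with $\sum_{l\le k}1/l\le2\varepsilon k$, and put

$$M=\lfloor e^{(1-\varepsilon)L}\rfloor,\qquad b=\frac{\varepsilon^2}L,\qquad r=\frac{1+8\varepsilon}{\sigma\sqrt{2L}}.$$

Let $\omega=(y-x^{\mathrm T}h^*)/a^*$, with $\omega=0$ if $a^*=0$, and let $\omega_j$ be its value at the $j$-th pair. The unknown scale $a_0$ is removed by considering

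$$T=\big\{t\in\mathbb R^d:\ \max_{j\le m}|x_j^{\mathrm T}t-\lambda\omega_j|\le1\ \text{ for some }\lambda\in[0,1]\big\}.$$

Under (G),

$$g=h^*+a_0t_0\quad\text{for some }t_0\in T.\tag{10}$$

Indeed, if $a_0>0$, one takes $\lambda=a^*/a_0$. If $a_0=0$, then (8) gives $g=h^*$, and one takes $t_0=0$.

Let $\psi$ clip each coordinate to $[-b,b]$. Select $s_1,s_2,\ldots\in\psi(T)$ successively, each at distance greater than $r$ from the span of every set of at most $k$ predecessors. Stop when no choice remains or when $M$ vectors have been selected. All sets involved are semialgebraic, so the choices can be made measurably.

**Lemma 4.** *Suppose that (G) holds and $L\ge C$. Then fewer than $M$ vectors are selected. Moreover, every $t\in T$ is the sum of*

- *a linear combination of at most $k$ selected vectors,*
- *a vector with at most $k':=\lceil CL\rceil$ nonzero entries, and*
- *a vector $\tau$ with $\|\tau\|\le r$ and $\|\tau\|_\infty\le b$.*

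**Proof.** Every $t\in T$ has $|x_j^{\mathrm T}t|\le2$ for $j\le m$. By (G) and Lemma 1(b),

$$t=t'+t'',\qquad\|t'\|_1+\sqrt L\|t''\|\le4/\sigma^2 .\tag{11}$$

Suppose that $M$ vectors $s_i=\psi(t_i)$ are selected, and let $\lambda_i$ witness $t_i\in T$. Call two selected vectors neighbours if their squared distance is less than $2(1-\varepsilon)r^2$.

No selected vector $s$ has $k$ neighbours among its predecessors. To see this, let $z_1,\dots,z_k$ be any $k$ predecessors in the order of selection, and let $\bar z_l$ be the mean of the first $l$. The selection rule gives

$$\sum_{l=1}^k\|s-z_l\|^2=k\|s-\bar z_k\|^2+\sum_{l=2}^k\Big(1-\frac1l\Big)\|z_l-\bar z_{l-1}\|^2\ge\Big(2k-\sum_{l=1}^k\frac1l\Big)r^2,$$

and the right-hand side is at least $2(1-\varepsilon)kr^2$.

The neighbour graph can therefore be coloured greedily with $k$ colours. By the pigeonhole principle, there is an index set $\mathcal J$ of size $J\ge M/(k\lceil1/\varepsilon\rceil)$ that contains no neighbours and on which the $\lambda_i$ differ by at most $\varepsilon$. We estimate $E\max_{i\in\mathcal J}x^{\mathrm T}t_i$ from both sides, the expectation being over a new pair.

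By (G), outside an event of probability $(M+1)v\le CLe^{-\varepsilon L}$, we have $|\omega|\le1$ and $|x^{\mathrm T}t_i-\lambda_i\omega|\le1$ for all $i$. The range

$$W=\max_{i\in\mathcal J}x^{\mathrm T}t_i-\min_{i\in\mathcal J}x^{\mathrm T}t_i$$

is then at most $2+\varepsilon$. By (11), $\|t_i\|\le4/\sigma^2$, so Hoeffding's inequality and a union bound give $EW^2\le CL$. The exceptional event thus contributes at most $CLe^{-\varepsilon L/2}$ to $EW$. Since $x$ is symmetric, for large $L$,

$$E\max_{i\in\mathcal J}x^{\mathrm T}t_i=\tfrac12EW\le1+2\varepsilon .\tag{12}$$

The contraction principle states that coordinatewise 1-Lipschitz maps do not increase the expected maximum of sums with independent random signs (Ledoux and Talagrand, 1991, proof of Theorem 4.12). Applied conditionally on the absolute values of the entries of $x$, it shows that the upper bound in (12) also holds for the $s_i$.

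For large $L$ we have $\mu_J\ge\sqrt{2(1-2\varepsilon)L}$. Lemma 3 with $\beta=L/\varepsilon$ and $\Delta=\sqrt{2(1-\varepsilon)}\,r$ now gives

$$1+2\varepsilon\ge e^{-2\varepsilon}(1+8\varepsilon)\sqrt{(1-\varepsilon)(1-2\varepsilon)}-\varepsilon\ge(1-4\varepsilon)(1+8\varepsilon)-\varepsilon .$$

This is false for $0<\varepsilon\le1/100$. Hence the selection stops because no choice remains.

For any $t\in T$, it follows that $\psi(t)$ is a combination of at most $k$ selected vectors plus a vector $\tau_0$ with $\|\tau_0\|\le r$. Put $\tau=\psi(\tau_0)$. By (11), the vector $t-\psi(t)$ has at most $C/b+C/(Lb^2)\le CL$ nonzero entries. The vector $\tau_0-\tau$ has at most $r^2/b^2\le CL$. This is the required decomposition. □

**Proof of Theorem 3.** Let $\mathcal H$ be the union of the affine subspaces obtained by adding to $h^*$ the span of at most $k$ selected vectors and at most $k'$ coordinate vectors. It depends only on the first $m$ pairs. Put

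$$p_0=2(d/n)^{(1-\delta)\gamma^2},\qquad\nu=\lceil6n'p_0+\log_2n\rceil .$$

The algorithm returns a pair $(\hat h,\hat a)$ that minimizes $a\ge0$ over $h\in\mathcal H$, under the condition that $|y_j-x_j^{\mathrm T}h|>a$ for at most $\nu$ of the last $n'$ pairs. The minimum is attained, since this amounts to finitely many linear programs.

Condition on the first $m$ pairs and assume (G). By (10) and Lemma 4, we have $g=h^\circ+a_0\tau$ with $h^\circ\in\mathcal H$, $\|\tau\|\le r$ and $\|\tau\|_\infty\le b$. By (3),

$$P\big(|y-x^{\mathrm T}h^\circ|>(1+\gamma)a_0\big)\le P(|x^{\mathrm T}\tau|>\gamma)\le2\exp\Big(-\frac{\gamma^2L}{(1+8\varepsilon)^2+\varepsilon^2\Gamma}\Big)\le p_0 .$$

A binomial variable with mean at most $\nu/6$ reaches $\nu$ with probability at most $2^{-\nu}\le1/n$. Except with this probability, $(h^\circ,(1+\gamma)a_0)$ is feasible, and so $\hat a\le(1+\gamma)a_0$.

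The set $\mathcal H$ consists of at most $(M+1)^k(d+1)^{k'}$ affine subspaces of dimension at most $k+k'$. On each of them, the sets $\{|y-x^{\mathrm T}h|>a\}$ cut at most $(Cn)^{k+k'+1}$ subsets out of $2n'$ points. This follows by counting the sign patterns of $4n'$ affine functions of $(h,a)$. The whole class therefore has $\log\mathcal S(2n')\le C\log^2n$. By (7), except with probability $1/n$, the returned model set is violated with probability at most $2\nu/n'+C(\log^2n)/n$. Adding the three exceptional probabilities proves the theorem. □

### 3.3. The optimal trade-off

**Theorem 4.** *(a) Let $0<\delta<1$. If $0\le\gamma\le1-\delta$, $n\ge Cd$ and $d\ge\log^2n$, then*

$$\frac{c\,d}{n(1+\gamma^2L)}\le R(n,d,\gamma)\le\frac{C\,d}{n(1+\gamma^2L)}.$$

*(b) Fix $\gamma\ge0$ and $0<\kappa<1$. If $n\to\infty$ and $d=n^{\kappa+o(1)}$, then*

$$\frac{\log(1/R(n,d,\gamma))}{\log n}\to\min\big\{1,\ (1-\kappa)\max\{1,\gamma^2\}\big\}.$$

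**Proof.** (a) For a sufficiently large $C$, the hypotheses imply those of Theorem 1. Since $(1+\delta)\gamma^2\le1$, the first term of (2) is the smaller one. For the upper bound, use (1) when $\gamma^2L\le1$. Otherwise use Theorem 2 and $L\log(2d)\le\log^2n\le d$.

(b) Combine the two lower bounds of Theorem 1 with (1) and Theorem 3, and let $\delta\to0$. □

With $\gamma=0$, part (a) shows that no algorithm improves the order of (1) in this range of $d$. Part (b) answers the question raised in Section 1. The failure probability $n^{-1+o(1)}$, which corresponds to the analysis of a given model, is attainable exactly when the enlargement factor satisfies

$$1+\gamma\ge1+\frac1{\sqrt{1-\kappa}}.\tag{13}$$

### 3.4. Role of the assumptions

The input distribution has to be fixed. Suppose instead that $u_k$ equals $1$ and $-1$ with probability $1/(2n)$ each and is zero otherwise, where $n\ge\max\{2,d\}$. Take $y=x^{\mathrm T}g$ with a random sign vector $g$, so that $a_0=0$. With probability at least $d/(8n)$, the new regressor excites a coordinate that was never excited in the data. Any algorithm then fails with conditional probability at least $1/2$, whatever $\gamma$ is. Thus no argument that is uniform over input distributions can improve the order of (1).

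When (5) is applied at every instant with fresh randomness, it defines a causal time-invariant plant. This plant is approximately $K$-independent in the sense of Oishi and Kimura (2002) for every $K>d$ and every approximation level $\phi\ge0$. Theorem 1 therefore limits all algorithms that work on their $n$ extracted pairs.

Lemma 2 uses only the conditional independence of the outputs given $s$ and the inputs. Hence (2) also holds for algorithms that read a whole record of length $N$ and are tested at least $K$ steps later, with $n$ replaced by $N$ throughout. We do not claim that it is sharp in that case. Theorems 2 and 3 have been proved only for independent pairs, which corresponds to $\phi=0$.

## 4. EXAMPLE

Table 1 lists the limit in Theorem 4(b) for three growth rates of the model order. An entry $\alpha$ means that the optimal failure probability is $n^{-\alpha+o(1)}$.

*Table 1. Optimal exponent against the enlargement factor $1+\gamma$, to two decimals*

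| $d$ | 1 to 2 | 2.1 | 2.25 | 2.5 | 3 | Factor (13) |
|---|---|---|---|---|---|---|
| $n^{1/4}$ | 0.75 | 0.91 | 1 | 1 | 1 | 2.15 |
| $n^{1/2}$ | 0.50 | 0.61 | 0.78 | 1 | 1 | 2.41 |
| $n^{3/4}$ | 0.25 | 0.30 | 0.39 | 0.56 | 1 | 3 |

Take $d=\lfloor\sqrt n\rfloor$. With the bound $a_0$, the optimal failure probability is of order $1/\sqrt n$. With $1.1a_0$ it is of order $1/(\sqrt n\log n)$, and with $1.9a_0$ it has the same order. With $(1+\sqrt2)a_0$ it is $n^{-1+o(1)}$. These statements are asymptotic. The constants have not been optimized, and no numerical advantage is claimed for low model orders.

## 5. CONCLUSION

For independent pairs, independent inputs with a fixed symmetric distribution, and model orders growing as a power of $n$, we have determined how much confidence a larger uncertainty bound can buy. The leave-one-out guarantee of the minimax fit has the optimal order when no enlargement is allowed. A fixed factor between one and two gains exactly one logarithm. A factor $1+\gamma>2$ raises $d/n$ to the power $\gamma^2+o(1)$, until the level $1/n$ is reached. It remains open whether this exponent can be attained in polynomial time, and what the corresponding trade-off is for dependent records.
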